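\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\newtheorem{fact}[theor]{Fact}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\rd}[1]{\lfloor #1\rceil}

\title{Logical phase diagrams of Markov logic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
{\bf Background:} A Markov logic network (MLN) is a finite set of weighted first-order formulas, called soft constraints. It defines a random structure on every finite domain. As the domain grows, this structure obeys a first-order 0-1 law, only a convergence law, or neither. Tousinejad and Koponen showed that all three cases occur in a class of two-variable MLNs, where finitely many inequalities in the weights decide the case.\\
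{\bf Objectives:} We fix the soft constraints and let each weight be one of $d$ positive real parameters. We ask which pairs $(Z,C)$ can arise, where $Z$ is the set of parameter values with a 0-1 law and $C$ is the set of those with a convergence law.\\
{\bf Results:} These are exactly the pairs in which $C$ is a $\Pi^0_3$ set and $Z$ is the intersection of $C$ with a $\Pi^0_2$ set. Every such pair is realised by quantifier-free soft constraints in each of the following ways:
\begin{enumerate}
\item with three variables, over unary and binary relation symbols;
\item with four variables, over unary relation symbols;
\item with one soft constraint per parameter, in many variables, over any given signature that has a binary relation symbol.
\end{enumerate}
In each setting there are fixed soft constraints for which it is $\Pi^0_3$-complete to decide, from a common integer weight, whether a 0-1 law or a convergence law holds. With one extra real parameter, a single list of soft constraints yields every pair with $C$ an $F_{\sigma\delta}$ set and $Z$ a relative $G_\delta$ subset of $C$.\\
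{\bf Conclusion:} When weights may be shared, the logical phase diagrams of quantifier-free three-variable MLNs are restricted only by the fact that probabilities on a finite domain are computable functions of the weights.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Knowledge transfer}

A probabilistic relational model specifies a distribution $\PP_n$ on the possible worlds with domain $[n]=\{1,\dots,n\}$, for all $n$ at once. Its parameters are typically learned on one domain and used on others. What is learned about a sentence $\psi$ on one large domain carries over to all larger ones if the sequence $\PP_n(\psi)$ converges. If this is so for every first-order sentence, then the model satisfies a \emph{convergence law}. If in addition every limit is $0$ or $1$, then it satisfies a \emph{0-1 law}. Thus each model falls under exactly one of three cases:
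\begin{enumerate}
\item a 0-1 law holds;
\item a convergence law holds and the 0-1 law fails;
\item the convergence law fails.
\end{enumerate}

\subsection{Phase diagrams}

Tousinejad and Koponen \cite{TK1} determined the case for the Markov logic networks whose soft constraints are boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$ involving both variables. Their answer is a phase diagram. After a change of coordinates it is a plane in which case (3) occupies two rays, case (2) one ray, and case (1) the rest. They doubt that all MLNs admit a reasonably simple theory of convergence, and they set the goal of showing that the case is not always easy to determine.

We describe all the phase diagrams that MLNs can have. On a fixed domain, the probability of a sentence is a computable function of the weights. This gives an elementary bound on the descriptive complexity of a diagram. Our main theorem says that every diagram within this bound occurs. It occurs with quantifier-free soft constraints in three variables, and also with one quantifier-free soft constraint per parameter over the signature of \cite{TK1}.

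For instance, there is a soft constraint on digraphs that gives case (1) for transcendental weights, case (2) for rational weights, and case (3) for all other weights. We also find the exact degree of unsolvability of determining the case.

\subsection{Notation and terminology}

A \emph{signature} is a finite set of relation symbols of positive arity, and formulas may use identity. For a formula $\varphi(\bar x)$ with free variables $\bar x$ and a finite structure $\mcA$, the number of tuples that satisfy $\varphi$ in $\mcA$ is $|\varphi(\mcA)|$. We shorten this to $|\varphi|$ when $\mcA$ is understood. Truth values are identified with $0$ and $1$. We write $\rd{x}$ for $\lfloor x+1/2\rfloor$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

Let $\Omega_d=(0,\infty)^d$. Computable real functions, and computable sequences of them, are meant in the usual sense \cite{Weih}. Such functions are continuous, and a modulus of uniform continuity on a compact rational box can be computed from the box and the index of the function.

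A subset of $\Omega_d$ is $\Pi^0_1$ if it is the zero set of a computable function $\Omega_d\to[0,1]$. Equivalently, and uniformly so, its complement is a computably enumerable (c.e.) union of open rational boxes. A set is $\Pi^0_2$ if its complement has the form $\bigcup_mF_m$, and $\Pi^0_3$ if it has the form $\bigcap_i\bigcup_mF_{i,m}$, where the sets $F_m$ or $F_{i,m}$ are uniformly $\Pi^0_1$. With continuous functions in place of computable ones, these definitions give the closed, $G_\delta$ and $F_{\sigma\delta}$ sets.

\subsection{Markov logic networks}

\begin{defin}[\cite{RD}]
A \emph{Markov logic network} over a signature $\sigma$ is a finite set $\MM$ of pairs $(\varphi,w)$, where the \emph{soft constraint} $\varphi$ is a first-order $\sigma$-formula and the \emph{weight} $w$ is a nonnegative real. It gives each $\sigma$-structure $\mcA$ with domain $[n]$ a probability proportional to
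\[
\exp\Big(\sum_{(\varphi,w)\in\MM}w\,|\varphi(\mcA)|\Big).
\]
\end{defin}

\subsection{Related work}

Directed relational models obey rather general convergence laws; see for example \cite{Jae,Kop20}. For MLNs the closest work is \cite{TK1}, described above. In \cite{TK2} the same authors prove a 0-1 law, for every positive weight, for graphs in which cliques are penalised. Koponen \cite{Kop} analyses, among other things, the quantifier-free MLNs over a single unary symbol. Weitk\"amper \cite{Wei} studies limits of atomic probabilities under scaled weights. We know of no earlier undecidability or realisation theorem for the limit laws of quantifier-free MLNs.

Complicated diagrams are known in other settings. For $0<\alpha<1$, the random graph $G(n,n^{-\alpha})$ satisfies a 0-1 law exactly when $\alpha$ is irrational \cite{SS}. Bausch, Cubitt and Watson \cite{BCW} built quantum lattice Hamiltonians with uncomputable phase diagrams. Gayral, Sablik and Taati realised $\Pi_2$-computable connected compact sets of measures as zero-temperature accumulation sets of lattice models, by making longer computations dominate as the temperature falls; see the account in \cite{GS}. Our proof also runs through ever later stages of a computation. However, an MLN has no lattice on which to write a computation, and ours must stay invisible to every first-order sentence.

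Several ingredients are classical. Hahn \cite{Hahn} and Sierpi\'nski \cite{Sie} proved that the convergence sets of sequences of continuous functions are the $F_{\sigma\delta}$ sets, and Lemma~\ref{hahn} is an effective variant of this. Polynomials have been expressed by counts of satisfying tuples, in order to apply Hilbert's tenth problem, in \cite{IR,HN}. Appendix~\ref{app} uses a simple form of Gaussian domination \cite{FSS} and the switching method \cite{McK}.

\section{Schemes of soft constraints and the main results}

\begin{defin}
A \emph{$d$-parameter scheme} is a tuple $\Phi=(\Phi_1,\dots,\Phi_d)$ of pairwise disjoint finite sets of first-order formulas over a common signature. For $\bar w\in\Omega_d$, let $\PP_n^{\bar w}$ be the distribution defined by the MLN that gives weight $w_l$ to every member of $\Phi_l$. The \emph{phase diagram} of $\Phi$ is the pair $(Z,C)$, where $Z$ consists of the $\bar w$ for which $(\PP_n^{\bar w})_n$ satisfies a 0-1 law, and $C$ of those for which it satisfies a convergence law.
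\end{defin}

\emph{For the rest of the article, fix a signature $\tau$ that contains a binary symbol $R$.} It may be $\{R\}$, or the signature $\{P,R\}$ of coloured digraphs.

\begin{defin}
A scheme that consists of quantifier-free formulas has
\begin{itemize}
\item \emph{type I} if its formulas have at most three variables and its relation symbols are unary or binary;
\item \emph{type II} if its formulas have at most four variables and its relation symbols are unary;
\item \emph{type III} if its signature is $\tau$ and each $\Phi_l$ is a single formula.
\end{itemize}
\end{defin}

\begin{theor}[Characterisation of phase diagrams]\label{main}
Let $d\ge1$ and $Z\subseteq C\subseteq\Omega_d$, and fix one of the types I, II, III. The following are equivalent.
\begin{itemize}
\item[(a)] $(Z,C)$ is the phase diagram of some scheme, with any signature and with quantifiers allowed.
\item[(b)] $C$ is $\Pi^0_3$, and $Z=C\cap G$ for some $\Pi^0_2$ set $G$.
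\item[(c)] $(Z,C)$ is the phase diagram of a scheme of the fixed type.
\end{itemize}
\end{theor}

\begin{proof}
Lemma~\ref{necessary} shows that (a) implies (b). Lemma~\ref{hahn} and Corollary~\ref{laws} show that (b) implies (c). Clearly (c) implies (a).
\end{proof}

\begin{exam}
Let $d=1$, let $G$ be the set of irrational numbers, and let $C$ be the complement of the set of irrational algebraic numbers. Both sets are $\Pi^0_2$. A scheme of type III with diagram $(C\cap G,C)$ is the soft constraint mentioned in the introduction. All three cases occur in every interval of its weights.

The roles of cases (1) and (2) cannot be exchanged here. For the same $C$, the rationals are not of the form $C\cap G$ with $G$ a $G_\delta$ set, by the Baire category theorem.
\end{exam}

\begin{theor}[Determining the case]\label{undecidable}
For each of the types I, II, III and each statement below, there is a one-parameter scheme of that type which satisfies the statement.
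\begin{itemize}
\item[(a)] The integer weights with a convergence law are the same as those with a 0-1 law, and they form a $\Pi^0_3$-complete set.
\item[(b)] A convergence law holds for every positive weight, and the integer weights with a 0-1 law form a $\Pi^0_2$-complete set.
\item[(c)] A 0-1 law holds for every positive weight, and for some sentence $\chi$ the function $k\mapsto\lim_n\PP_n^k(\chi)$ on $\NN^+$ is not computable.
\end{itemize}
\end{theor}

\begin{proof}
A $\Pi^0_3$ or $\Pi^0_2$ set $A\subseteq\NN^+$ belongs to the same class as a subset of $\Omega_1$. For (a), apply Theorem~\ref{main} to $(A,A)$ with $A$ a $\Pi^0_3$-complete set. For (b), apply it to $(A,\Omega_1)$ with $A$ a $\Pi^0_2$-complete set. For (c), let $k_1,k_2,\dots$ computably enumerate an undecidable subset of $\NN^+$. The functions $f_j(w)=\max_{i\le j}\max(0,1-j|w-k_i|)$ converge pointwise to its indicator function, so Corollary~\ref{laws} applies.
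\end{proof}

The formulas in the proof of Lemma~\ref{necessary} show that both laws are $\Pi^0_3$ properties of an arbitrary MLN with rational weights. Hence part (a) gives the exact complexity of the general problem.

One may also hold some weights at fixed real values, which need not be computable. The next theorem covers this situation with one list of soft constraints.

\begin{theor}[A universal scheme]\label{universal}
For each $d\ge1$ and each of the types I, II, III, there are a $(d+1)$-parameter scheme of that type and a sentence $\chi$ with the following properties.
\begin{itemize}
\item[(a)] The phase diagrams on $\Omega_d$ obtained by fixing the last parameter are exactly the pairs $(C\cap G,C)$ with $C$ an $F_{\sigma\delta}$ set and $G$ a $G_\delta$ set.
\item[(b)] Let $f:\Omega_d\to[0,1]$ be a pointwise limit of continuous functions. Then there is $u>0$ such that, for all $\bar w\in\Omega_d$, a convergence law holds at $(\bar w,u)$ and $\lim_n\PP_n^{\bar w,u}(\chi)=f(\bar w)$.
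\end{itemize}
\end{theor}

\begin{proof}
Apply Corollary~\ref{laws} to the sequence of Lemma~\ref{univseq}. This gives (b). Together with Lemmas~\ref{necessary} and~\ref{hahn} it gives (a).
\end{proof}

By Lemma~\ref{necessary}, the diagrams in (a) include those of all families of random finite structures that depend continuously on $\bar w$, whether or not they come from MLNs.

\begin{rem}
For the MLNs of \cite{TK1}, dividing every weight by $n$ always produces a 0-1 law. In general this division is undone by adding a conjunct $y=y$, with a new variable $y$, to every soft constraint. So our theorems also hold under this uniform scaling, with one more variable.
\end{rem}

\section{Detailed results on simulation}

\subsection{Results}

The main theorems rest on the following statement. It says that a quantifier-free MLN can follow any computable sequence of functions of its own weights, while first-order logic observes only one random bit. Theories are taken to be deductively closed.

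\begin{theor}[Simulation]\label{simulation}
Let $(f_j)_{j\ge1}$ be a computable sequence of functions $\Omega_d\to[0,1]$, and fix one of the types I, II, III. Then there are a $d$-parameter scheme of that type, complete theories $T_0$ and $T_1$, a sentence $\chi\in T_1\setminus T_0$, and integers $n_1<n_2<\cdots$ such that the following hold for every $\bar w\in\Omega_d$. Put $\pi_n=\PP_n^{\bar w}(\chi)$.
\begin{itemize}
\item[(a)] For every first-order sentence $\psi$,
\[
\PP_n^{\bar w}(\psi)=\pi_n\mathbf 1_{\psi\in T_1}+(1-\pi_n)\mathbf 1_{\psi\in T_0}+o(1).
\]
\item[(b)] Let $j=j(n)$ be given by $n_j\le n<n_{j+1}$. There are numbers $\vartheta_n\in[0,1]$, with $\vartheta_n=0$ whenever $n=n_j$, such that
\[
\pi_n=(1-\vartheta_n)f_j(\bar w)+\vartheta_nf_{j+1}(\bar w)+o(1).
\]
\end{itemize}
\end{theor}

\begin{proof}
Types I and II are treated in Sections~\ref{construction} and~\ref{limit}, and type III in Section~\ref{single}.
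\end{proof}

\begin{cor}\label{laws}
The scheme of Theorem~\ref{simulation} satisfies a convergence law at $\bar w$ if and only if $(f_j(\bar w))_j$ converges. In that case $\lim_n\PP_n^{\bar w}(\chi)=\lim_jf_j(\bar w)$, and a 0-1 law holds if and only if this limit is $0$ or $1$.
\end{cor}

\begin{proof}
By (b), one of the sequences $(\pi_n)$ and $(f_j(\bar w))$ converges if and only if the other does, and then the limits agree. Now use (a).
\end{proof}

\subsection{Outline of proofs}

We store integers as differences between the sizes of large unary relations, which first-order logic cannot measure. Matiyasevich's theorem turns a table of approximate values of the $f_j$ into quadratic equations between these integers. The network learns $w_l$ from the frequency of a unary relation $S_l$ that has weight $w_l$.

The obvious penalty for violating a quadratic equation $Q=0$ is $Q^2$, which takes four variables. To manage with three, we write $Q=\sum_vh(v)$ and ask a digraph to have out-degree minus in-degree close to $h(v)$ at each vertex $v$. These differences always sum to zero, so the request costs at least a constant times $Q^2/n$. If $Q$ and $h$ are small, then it is cheap, and the digraph still satisfies the extension axioms. This is Proposition~\ref{flow}, whose proof is postponed to Appendix~\ref{app}.

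Such a penalty detects only large errors. We therefore store each unknown $\xi$ twice, as about $\xi n^{1/20}$ and as about $\xi n^{19/20}$, so that products have order $n$. A chain of squarings keeps the unknowns so small that approximate integer solutions are exact. A further device makes early rows of the table less likely than later ones. Finally, the entry found in the table sets the odds between ``all elements satisfy $P$'' and ``no element satisfies $P$''.

\subsection{Some more notation}\label{notation}

An \emph{energy of degree at most $k$} is a function $H=c_0+\sum_ic_i|\theta_i|$ on finite structures, where the $c_i$ are integers and the $\theta_i$ are quantifier-free formulas with at most $k$ variables. The domain size $n=|x=x|$ has degree one. Degrees add under multiplication, because $|\theta|\,|\theta'|=|\theta\wedge\theta'|$ when the two formulas have disjoint variables.

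If $\theta$ has $k$ variables, then $-|\theta|=|\neg\theta|-n^k$. Also, a formula has arbitrarily many equivalent copies with the same variables. So for every energy $H$ of degree at most $k$ there is a finite set $\Phi_H$ of non-atomic quantifier-free formulas, each with at most $k$ variables, such that $H+\sum_{\varphi\in\Phi_H}|\varphi|$ depends only on $n$.

Suppose that the signature contains unary symbols $S_1,\dots,S_d$. The \emph{scheme of $H$} is given by $\Phi_1=\Phi_H\cup\{S_1(x)\}$ and $\Phi_l=\{S_l(x)\}$ for $l\ge2$. Put
\[
\beta=w_1,\qquad p(w)=\frac{e^w}{1+e^w},\qquad p_l=p(w_l).
\]
Let $\nu$ be the distribution under which all ground atoms are independent, each $S_l(v)$ has probability $p_l$, and every other atom has probability $1/2$. For the scheme of $H$,
\begin{equation}\label{gibbs}
\PP_n^{\bar w}(\mcA)\ \text{ is proportional to }\ \nu(\mcA)e^{-\beta H(\mcA)}.
\end{equation}

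A \emph{register} is a pair of unary symbols $A^+,A^-$. Its \emph{value} $A=|A^+|-|A^-|$ is an energy of degree one. Under $\nu$ it equals $a$ with probability $b_n(a)=4^{-n}\binom{2n}{n+a}$. We have
\begin{equation}\label{register}
\nu(|A|\ge a)\le2e^{-a^2/n}\quad(a\ge0),\qquad
b_n(a)\ge\frac{e^{-2a^2/n}}{2n+1}\quad(|a|\le n/4).
\end{equation}
The first bound is Hoeffding's inequality. The second follows from $b_n(0)\ge1/(2n+1)$, from $b_n(a)/b_n(0)=\prod_{i=1}^{|a|}\big(1-\frac{2i-1}{n+i}\big)$, and from $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

\section{Construction of the network}\label{construction}

Fix a computable sequence $(f_j)$ as in Theorem~\ref{simulation}. We construct the schemes of types I and II together.

\subsection{A Diophantine table}

Let $\sig(x)=1/(1+e^{-4x})$. This function is $1$-Lipschitz and has range $(0,1)$.

\begin{lem}\label{table}
One can compute positive integers $q_j$, and integers $r_j(\bar a)$ for $\bar a\in\{0,\dots,q_j\}^d$, with the following property. If $\bar w\in[1/j,j]^d$ and $|q_jp_l-a_l|\le2$ for all $l$, then
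\[
|\sig(r_j(\bar a)/q_j)-f_j(\bar w)|\le3/j.
\]
\end{lem}

\begin{proof}
For $x\in\RR$, let $\omega_j(x)$ be the $w\in[1/j,j]$ for which $p(w)$ is nearest to $x$. Put $F_j(\bar x)=f_j(\omega_j(x_1),\dots,\omega_j(x_d))$. Compute $q_j\ge j$ such that $\|\bar x-\bar y\|_\infty\le2/q_j$ implies $|F_j(\bar x)-F_j(\bar y)|\le1/j$. For each $\bar a$ there is an integer $r$ with $|\sig(r/q_j)-F_j(\bar a/q_j)|<2/j$. A strict inequality between computable reals can be verified in finite time, so a search finds such an $r$. Call it $r_j(\bar a)$.
\end{proof}

Let $D_j$ be the finite set of all tuples $(q_j,\bar a,r_j(\bar a))$. We use the Davis--Putnam--Robinson--Matiyasevich theorem in the following form.

\begin{fact}[\cite{Mat}]\label{mrdp}
Every c.e.\ subset of $\ZZ^k$ is a projection of the set of integer zeros of a polynomial with integer coefficients.
\end{fact}

The witnesses for a tuple may be enormous. The next lemma labels the tables so sparsely that each label exceeds a set of witnesses for the preceding table.

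\begin{lem}\label{diophantine}
There are a finite system $\Delta$ of equations of degree at most two with integer coefficients, in unknowns $s,q,\bar a,r,\bar y$, and positive integers $s_j,n_j$ with $s_1=100$ and $s_{j+1}=100n_j$, such that:
\begin{itemize}
\item[(a)] an integer tuple $(s,q,\bar a,r)$ extends to an integer solution of $\Delta$ if and only if it lies in $\{s_j\}\times D_j$ for some $j$;
\item[(b)] every tuple in $\{s_j\}\times D_j$ extends to an integer solution all of whose entries have absolute value at most $\log_2n_j$.
\end{itemize}
In particular $s_j\le\log_2n_j$, $s_{j+1}\ge100s_j$ and $n_{j+1}>n_j$.
\end{lem}

\begin{proof}
Let $(K_e)$ be a standard numbering of the c.e.\ subsets of $\ZZ^{d+3}$. Apply Fact~\ref{mrdp} to $\{(e,\bar x):\bar x\in K_e\}$, and introduce new unknowns for intermediate products. This gives systems $\Delta_e$ of degree at most two, computable from $e$, whose integer solutions project onto $K_e$.

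Given $e$, run the following procedure, starting from $s_1=100$. In round $j$, first output all tuples of $\{s_j\}\times D_j$. Then search, for each of them, for an integer solution of $\Delta_e$ that extends it. When all have been found, choose $n_j$ so that $\log_2n_j$ bounds the absolute values of their entries. Put $s_{j+1}=100n_j$ and go to the next round.

By Kleene's recursion theorem there is an $e$ for which the set of outputs is $K_e$. For this $e$ every search succeeds, because its tuple has already been output. Take $\Delta=\Delta_e$.
\end{proof}

\subsection{Tests}

Some registers will be declared \emph{short} and some \emph{long}. A \emph{test} is an integer linear combination $Q$ of products $AB$, where $A$ is $1$ or a short register, and $B$ is $n$, some $|S_l|$, or a long register. Each such $B$ is the sum over $v\in[n]$ of $1$, of $S_l(v)$, or of $B^+(v)-B^-(v)$, respectively. Replacing each $B$ by its summand gives a vector $h_Q\in\ZZ^n$ with
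\begin{equation}\label{hQ}
\sum_vh_Q(v)=Q,\qquad\|h_Q\|_\infty=O(1+\max|A|),
\end{equation}
where $A$ ranges over the short registers in $Q$.

For a binary relation $R$ on $[n]$, define $\delta_R\in\ZZ^n$ by
\[
\delta_R(v)=\sum_u\big(R(v,u)-R(u,v)\big).
\]
For $h\in\RR^n$, put
\[
J(h)=2^{-n^2}\sum_{R\subseteq[n]^2}e^{-\beta\|\delta_R-h\|^2},
\]
and let $\PP_h$ be the distribution on relations that is proportional to the summand. Write $\Sigma h=\sum_vh(v)$.

\begin{prop}\label{flow}
Fix $\beta>0$.
\begin{itemize}
\item[(a)] For all $h\in\RR^n$ we have $J(h)\le J(0)\exp(-\beta(\Sigma h)^2/n)$.
\item[(b)] If $h\in\ZZ^n$, $\|h\|_\infty\le n^{1/10}$ and $|\Sigma h|\le n$, then, uniformly in $h$,
\[
J(h)\ge J(0)\exp\big(-\beta|\Sigma h|-O(n^{7/10})\big).
\]
\item[(c)] Let $\rho(n)=o(\sqrt n)$. The following holds for all large $n$ and all $h\in\ZZ^n$ with $\|h\|_\infty\le\rho(n)$. Under $\PP_h$, conditioned on any truth values of fewer than $\sqrt n$ atoms, every other atom $R(u,v)$ has probability between $1/3$ and $2/3$.
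\end{itemize}
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Each test $Q$ receives \emph{private symbols} and an energy $H_Q\ge0$. For type I it receives a binary symbol $R_Q$, and
\[
H_Q=\sum_v\big(\delta_{R_Q}(v)-h_Q(v)\big)^2.
\]
The expression being squared is an integer combination of truth values $\theta(v)$ and counts $|\{y:\theta(v,y)\}|$ with $\theta$ quantifier-free. Hence $H_Q$ has degree at most three. For type II the test receives two registers $A_Q,B_Q$, which are neither short nor long, and
\[
H_Q=A_Q^2+B_Q^2+(Q-A_QB_Q)^2.
\]
This has degree at most four.

Let $\Gamma_Q$ be the $\nu$-average of $e^{-\beta H_Q}$ over the private symbols of $Q$. For type I we divide it by $J(0)$, so that $\Gamma_Q=J(h_Q)/J(0)$. In both types, $\Gamma_Q$ depends only on the symbols that occur in $Q$, and it depends on short registers only through their values.

\begin{lem}\label{cost}
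For both types, $\Gamma_Q\le1$ and the following hold.
\begin{itemize}
\item[(a)] If $0<\eta\le1$ and $|Q|>\eta n$, then $\Gamma_Q\le\exp(-\beta\eta^2n)$.
\item[(b)] If $Q=O(n^{0.96})$ and the short registers in $Q$ have values $O(n^{0.06})$, then $\Gamma_Q\ge\exp(-O(n^{0.96}))$.
\end{itemize}
\end{lem}

\begin{proof}
For type I, use \eqref{hQ} and parts (a) and (b) of Proposition~\ref{flow}. For type II all values are integers, so $H_Q\ge|A_QB_Q|+|Q-A_QB_Q|\ge|Q|$. This gives the upper bounds. The values $A_Q=\lfloor\sqrt{|Q|}\rfloor+1$ and $B_Q=\rd{Q/A_Q}$ give $H_Q=O(|Q|+1)$, so (b) follows from \eqref{register}.
\end{proof}

\subsection{Encoding quadratic equations by tests}

A \emph{system} consists of real unknowns $\xi_1,\dots,\xi_m$ and finitely many equations $\sum_{i,k\ge0}c_{ik}\xi_i\xi_k=0$ with integer coefficients, where $\xi_0$ stands for $1$. Some unknowns may be marked as \emph{integer}. For each $l\in[d]$, one unknown may be marked as \emph{input $l$}.

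The \emph{encoding of depth $\ell$} of a system is made as follows. First add unknowns $\xi_{m+1},\dots,\xi_{m+\ell}$ and the equations
\begin{equation}\label{squaring}
\xi_{m+1}=1+\xi_1^2+\dots+\xi_m^2,\qquad\xi_{m+k+1}=\xi_{m+k}^2\quad(1\le k<\ell).
\end{equation}
Take a new short register $X_i$ and a new long register $Y_i$ for $0\le i\le m+\ell$, and a new short register $I_i$ for each integer unknown $\xi_i$. The tests of the encoding are
\[
\begin{array}{ll}
X_0Y_0-n,&\\
X_iY_0-X_0Y_i&\text{for }1\le i\le m+\ell,\\
\sum c_{ik}X_iY_k&\text{for each equation, including those in \eqref{squaring}},\\
X_iY_0-I_in&\text{if $\xi_i$ is an integer unknown},\\
X_iY_0-|S_l|&\text{if $\xi_i$ is input $l$}.
\end{array}
\]
The \emph{reading} of $\xi_i$ is $\hat\xi_i=X_iY_0/n$ for $i\ge1$, and $\hat\xi_0=1$.

\begin{lem}\label{sound}
Let $\eta=\eta(n)\to0$, let $n$ be large, and put $B=3n^{2^{-\ell}}$. Suppose that $|Q|\le\eta n$ for every test of the encoding. Then $|\hat\xi_i|\le B$ for $i\le m$, and the readings satisfy the equations of the original system up to errors $O(\eta B^2)$. Moreover, $|\hat\xi_i-I_i|\le\eta$ for an integer unknown, and $\big|\hat\xi_i-|S_l|/n\big|\le\eta$ for input $l$.
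\end{lem}

\begin{proof}
The last sentence is immediate. The identity $(X_iY_k)(X_0Y_0)=(X_iY_0)(X_0Y_k)$ and the first two kinds of tests give
\begin{equation}\label{product}
X_iY_k/n=\hat\xi_i\hat\xi_k+O\big(\eta(1+|\hat\xi_i|)(1+|\hat\xi_k|)\big)\qquad(i,k\ge0).
\end{equation}
So it remains to bound the readings. Put $z_0=1+\max_{1\le i\le m}|\hat\xi_i|$, and $z_k=1+|\hat\xi_{m+k}|$ for $1\le k\le\ell$. Apply \eqref{product} to the tests for \eqref{squaring}, and use $1+x^2\ge(1+|x|)^2/2$. This gives $z_{k+1}\ge z_k^2/3$ for $0\le k<\ell$. Every register has absolute value at most $n$, so $z_\ell\le n+1$. Therefore $(z_0/3)^{2^\ell}\le z_\ell/3\le n$, that is, $z_0\le B$.
\end{proof}

\begin{lem}\label{complete}
Let $(\xi_i)$ be a real solution of the system and of \eqref{squaring}, with $\xi_{m+\ell}\le n^{1/100}$. Suppose that its integer unknowns are integers and that input $l$, if present, equals $p_l$. Put $L=n^{1/20}$ and give the registers the values
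\[
X_i=\rd{\xi_iL},\qquad Y_i=\rd{\xi_in/L},\qquad I_i=\xi_i.
\]
Then the short registers are $O(n^{0.06})$ and the long registers are $O(n^{0.96})$. If also $\big||S_l|-p_ln\big|\le n^{0.9}$ for each input $l$, then every test is $O(n^{0.96})$.
\end{lem}

\begin{proof}
Every $|\xi_i|$ is at most $\xi_{m+\ell}$. Hence $X_iY_k=\xi_i\xi_kn+O(n^{1/100}n/L)$, and all claims follow.
\end{proof}

\subsection{The energy}\label{energy}

The network has four parts.

\emph{The main system.} Its integer unknowns are those of $\Delta$. It also has inputs $\alpha_1,\dots,\alpha_d$ and real unknowns $e_1,\dots,e_d,z_1,\dots,z_d,\lambda$. Its equations are those of $\Delta$ together with
\begin{equation}\label{mainsystem}
e_l=q\alpha_l-a_l,\qquad e_l^2+z_l^2=1\qquad(l\in[d]),\qquad q\lambda=r.
\end{equation}
We encode it with depth $20$. From now on $X_0$ and $Y_0$ belong to this encoding, and we index its other registers by their unknowns, as in $X_s$, $X_\lambda$ and $I_s$.

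\emph{The clock.} This is the system with one integer unknown and no equations, encoded with depth $8$ in separate registers. We write $T$ for the register $I_1$ of this encoding.

\emph{The coupling.} It has a new short register $U$, new long registers $V$ and $W$, and the tests
\begin{equation}\label{coupling}
X_0V-Tn,\qquad X_sV-Un,\qquad UW-n.
\end{equation}
They ask that $W$ be close to $n/(sT)$. By \eqref{register}, this favours large $s$.

\emph{The output.} It has a unary symbol $P$, a register $N$ that is neither short nor long, and the energy
\[
H_{\rm out}=n|P|(n-|P|)+|P|(N-Y_0+X_\lambda)^2+(n-|P|)(N-Y_0-X_\lambda)^2.
\]

Let $\sigma$ consist of $S_1,\dots,S_d$, the symbols of the four parts, and the private symbols of all their tests. Define
\[
H=\sum_{A\text{ short}}A^2+\sum_QH_Q+H_{\rm out}.
\]
Since $H_{\rm out}$ has degree at most three, the scheme of $H$ has type I or type II, according to the choice of the energies $H_Q$.

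\section{Limit behaviour of the network}\label{limit}

We now prove Theorem~\ref{simulation} for types I and II. Fix $\bar w$ and write $\PP_n=\PP_n^{\bar w}$. Throughout, $n$ is large, $j$ is given by $n_j\le n<n_{j+1}$, and
\[
\eta=n^{-1/100000}.
\]
Implied constants and $o(1)$ terms depend only on the scheme and on $\bar w$.

\subsection{The weight of a core}

A \emph{core} is an interpretation on $[n]$ of $S_1,\dots,S_d$ and of the symbols of all short and long registers. For a given core, let $\Lambda$ be the sum over $P\subseteq[n]$ of the $\nu$-average over $N^+,N^-$ of $e^{-\beta H_{\rm out}}$. Then
\begin{equation}\label{Lambda}
\Lambda=b_n(Y_0-X_\lambda)+b_n(Y_0+X_\lambda)+O(e^{-\beta n}),
\end{equation}
with a nonnegative error term. The first term comes from $P=[n]$ and $N=Y_0-X_\lambda$, and the second from $P=\emptyset$ and $N=Y_0+X_\lambda$. For these two sets $P$, any other value of $N$ gives $H_{\rm out}\ge n$. Every other set $P$ gives $H_{\rm out}\ge n(n-1)$. As $\max_ab_n(a)\to0$, we have $\Lambda\le1$.

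By \eqref{gibbs}, the probability of a core $c$ is proportional to its \emph{weight}
\begin{equation}\label{weight}
\mu(c)=\nu(c)\cdot\Lambda\cdot\prod_{A\text{ short}}e^{-\beta A^2}\cdot\prod_Q\Gamma_Q.
\end{equation}
Each factor is at most $1$. Let $\mu_{\rm tot}$ be the sum of the weights of all cores.

Split $c$ into the interpretation $c'$ of the clock registers and the remainder $c''$. Outside the clock, the only factor of \eqref{weight} that involves $c'$ belongs to the first test of \eqref{coupling}, and it depends on $c'$ only through the value $t$ of $T$. Hence
\[
\mu(c)=\mu'(c')\,\mu''_t(c''),
\]
where $\mu'(c')$ consists of $\nu(c')$ and the factors of the clock's short registers and tests. Note that $\mu''_t(c'')\le\nu(c'')$. Put $m(t)=\sum_{c''}\mu''_t(c'')$. Conditioned on $T=t$, the remainder $c''$ has the distribution $\mu''_t/m(t)$.

\begin{lem}\label{lower}
If $t$ is an integer with $1\le|t|\le n^{1/200}$, then
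\[
m(t)\ge\exp\Big(-\frac{2n}{(s_jt)^2}-O(n^{0.96})\Big).
\]
Moreover, $\mu_{\rm tot}\ge\exp(-\eta^4n)$.
\end{lem}

\begin{proof}
Put $a_l=\lfloor q_jp_l\rfloor$. By Lemma~\ref{diophantine}(b), the tuple $(s_j,q_j,\bar a,r_j(\bar a))$ extends to a solution of $\Delta$ with entries bounded by $\log_2n$. With $\alpha_l=p_l$, this extends to a real solution of \eqref{mainsystem} with the same bound. The unknowns added in \eqref{squaring} are then bounded by a fixed power of $\log_2n$, so Lemma~\ref{complete} applies. Give the main registers the values from that lemma, and put
\[
U=s_jt,\qquad V=\rd{tn/L},\qquad W=\rd{n/U}.
\]
Then $U=O(n^{0.06})$, $V=O(n^{0.96})$ and $|W|\le n/4$. The three tests in \eqref{coupling} are $O(n^{0.96})$.

Consider the remainders $c''$ that have these register values and satisfy $\big||S_l|-p_ln\big|\le n^{0.9}$ for all $l$. By \eqref{register} and independence, together they have $\nu$-probability at least $\exp(-2n/U^2-O(n^{0.92}))$. For each of them, every other factor of $\mu''_t$ is at least $\exp(-O(n^{0.96}))$, by Lemma~\ref{cost}(b), \eqref{Lambda} and \eqref{register}. This proves the first claim.

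Now let $t=\lceil\eta^{-2}\rceil$. Then $(1+t^2)^{128}\le n^{1/100}$, so Lemma~\ref{complete} applies to the clock. The same estimates show that the sum of $\mu'(c')$ over all $c'$ with $T=t$ is at least $\exp(-O(n^{0.96}))$. Multiply this by $m(t)$, and use $s_j\ge100$ and $n^{0.96}=o(\eta^4n)$.
\end{proof}

\begin{defin}
A core is \emph{good} if
\begin{itemize}
\item $|Q|\le\eta n$ for every test $Q$;
\item $\big||S_l|-p_ln\big|\le\eta n$ for every $l$;
\item $|A|\le\eta n$ for every long register $A$;
\item $|A|\le\eta\sqrt n$ for every short register $A$.
\end{itemize}
\end{defin}

\begin{lem}\label{good}
The core is good with probability $1-o(1)$.
\end{lem}

\begin{proof}
There is $\kappa>0$ such that the cores violating any one of these finitely many conditions have total weight at most $2\exp(-\kappa\eta^2n)$. For the four kinds of conditions this follows, in order, from Lemma~\ref{cost}(a), Hoeffding's inequality, \eqref{register}, and the factor $e^{-\beta A^2}$. By Lemma~\ref{lower}, this weight is $o(\mu_{\rm tot})$.
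\end{proof}

\subsection{The stage and the output}

\begin{lem}\label{reading}
Every good core has a \emph{stage} $i\ge1$, defined by $I_s=s_i$. Moreover:
\begin{itemize}
\item[(a)] for some $\bar a\in\{0,\dots,q_i\}^d$ with $|q_ip_l-a_l|\le2$ for all $l$, we have $\hat\lambda=r_i(\bar a)/q_i+o(1)$; also $\eta\hat\lambda=o(1)$;
\item[(b)] $1\le|T|\le n^{1/200}$ and $|W|\ge n/(3s_i|T|)$.
\end{itemize}
\end{lem}

\begin{proof}
Apply Lemma~\ref{sound} to the main system. Here $B=3n^{2^{-20}}$, so $\eta B^2=o(1)$. Each equation of $\Delta$, evaluated at the values of the registers $I_s,I_q,\dots$, therefore has an error that is an integer of size $o(1)$. So these values solve $\Delta$ exactly. By Lemma~\ref{diophantine}(a), they begin with $(s_i,q_i,\bar a,r_i(\bar a))$ for some $i$ and $\bar a$.

We have $\hat\alpha_l=p_l+O(\eta)$. The equations \eqref{mainsystem} now give $|q_ip_l-a_l|\le1+o(1)$ and $q_i\hat\lambda=r_i(\bar a)+o(1)$. Since $q_i\ge1$ and $|\hat\lambda|\le B$, part (a) follows.

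For the clock, Lemma~\ref{sound} gives $|T|\le3n^{1/256}+1\le n^{1/200}$. The identity $(X_sV)(X_0Y_0)=(X_sY_0)(X_0V)$ and the first two tests of \eqref{coupling} give
\[
U=\frac{(s_i+O(\eta))(T+O(\eta))}{1+O(\eta)}+O(\eta).
\]
If $T=0$, then $U=O(\eta B)$, so $U=0$. This contradicts $|UW-n|\le\eta n$. Thus $|T|\ge1$ and $|U|\le2s_i|T|$. It follows that $|W|\ge(1-\eta)n/|U|\ge n/(3s_i|T|)$.
\end{proof}

\begin{lem}\label{stage}
With probability $1-o(1)$, the core is good and has stage $j$ or $j+1$. If $n=n_j$, then no good core has stage $j+1$.
\end{lem}

\begin{proof}
A good core of stage $i$ has $s_i=I_s\le n$. Since $s_{j+2}>n_{j+1}$ and $s_{j+1}>n_j$, we get both upper bounds on the stage.

Fix $t$ with $1\le|t|\le n^{1/200}$. A good core with $T=t$ and stage $i<j$ has $s_i\le s_j/100$. By Lemma~\ref{reading}(b), it satisfies $|W|\ge33n/(s_j|t|)$. By \eqref{register} and Lemma~\ref{lower}, the probability of this inequality, conditioned on $T=t$, is at most
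\[
\frac{2\exp\big(-33^2n/(s_jt)^2\big)}{m(t)}\le2\exp\Big(-\frac{1000n}{(s_jt)^2}+O(n^{0.96})\Big).
\]
Since $s_j\le\log_2n$, we have $n/(s_jt)^2\ge n^{0.99}/(\log_2n)^2$. So the bound tends to $0$ uniformly in $t$. Average over $t$ and use Lemmas~\ref{good} and~\ref{reading}(b).
\end{proof}

\begin{lem}\label{output}
Condition on a good core of stage $i\in\{j,j+1\}$. Then $P=[n]$ with probability $f_i(\bar w)+o(1)$, and $P=\emptyset$ with probability $1-f_i(\bar w)+o(1)$.
\end{lem}

\begin{proof}
Write $x=X_\lambda$ and $y=Y_0$, so that $|y\pm x|\le2\eta n$. By \eqref{register}, the error term of \eqref{Lambda} is negligible compared with each of the two main terms. For $0\le a\le2\eta n$,
\[
\ln\frac{b_n(a)}{b_n(a+1)}=\ln\frac{n+a+1}{n-a}=\frac{2a+1}{n}(1+O(\eta)).
\]
The function $b_n$ is even. Summing between $|y-x|$ and $|y+x|$ gives
\[
\ln\frac{b_n(y-x)}{b_n(y+x)}=\frac{4xy}{n}(1+O(\eta))=4\hat\lambda(1+O(\eta)).
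\]
By Lemma~\ref{reading}(a), this equals $4r_i(\bar a)/q_i+o(1)$. Hence $P=[n]$ has conditional probability $\sig(r_i(\bar a)/q_i)+o(1)$, and $P=\emptyset$ takes the rest up to $o(1)$. Since $i\to\infty$ with $n$, Lemma~\ref{table} completes the proof.
\end{proof}

\subsection{Extension axioms}

An \emph{extension axiom} says that, for any $k\ge0$ distinct elements $x_1,\dots,x_k$, there is a further element $y$ for which the relational atoms in these variables that involve $y$ have prescribed truth values. Over any signature the extension axioms form a complete theory \cite{Fag}. Let $T_1$ be the theory generated by $\forall x\,P(x)$ and the extension axioms over $\sigma\setminus\{P\}$. Define $T_0$ in the same way with $\forall x\,\neg P(x)$. Both theories are complete.

\begin{lem}\label{extension}
Every extension axiom over $\sigma\setminus\{P\}$ has probability $1-o(1)$.
\end{lem}

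\begin{proof}
A \emph{colour} is a choice of truth values for the unary symbols other than $P$. Let $E$ be the event that some colour has fewer than $\sqrt n$ elements. By Hoeffding's inequality, $\nu(E)\le e^{-\kappa n}$ for some $\kappa>0$.

We bound the weight of $E$, normalised as in \eqref{weight}. For type I, averaging over the binary symbols gives factors $\Gamma_Q\le1$. For type II, each $e^{-\beta H_Q}$ is at most $1$. For any values of the registers,
\[
\sum_{P\subseteq[n]}e^{-\beta H_{\rm out}}\le2+2^ne^{-\beta n(n-1)}\le3.
\]
Hence $\PP_n(E)\le3e^{-\kappa n}/\mu_{\rm tot}=o(1)$. This proves the lemma for type II.

For type I, condition on all unary relations, and assume that the core is good and that $E$ fails. The relations $R_Q$ are then independent, and $R_Q$ has the distribution $\PP_{h_Q}$. By \eqref{hQ} we have $\|h_Q\|_\infty=O(\eta\sqrt n)$, so Proposition~\ref{flow}(c) applies.

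Fix distinct $x_1,\dots,x_k$, and choose $\lfloor n^{1/3}\rfloor$ other elements $y$ of the colour that the axiom requires. For one $y$ after another, expose the $2k+1$ relevant atoms of each $R_Q$. Fewer than $\sqrt n$ atoms are exposed in all. So, whatever has happened before, each $y$ is a witness with probability at least $\varepsilon=3^{-(2k+1)|\sigma|}$. The axiom therefore fails with conditional probability at most $n^k(1-\varepsilon)^{\lfloor n^{1/3}\rfloor}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{simulation} for types I and II]
Let $\chi$ be $\exists x\,P(x)$. Let $\vartheta_n$ be the probability that the core is good and has stage $j+1$. Lemmas~\ref{stage} and~\ref{output} give part (b). They also show that $P\in\{\emptyset,[n]\}$ with probability $1-o(1)$.

Let $\psi$ be a sentence. By compactness, finitely many extension axioms decide $\psi$ as $T_1$ does when $P=[n]$, and as $T_0$ does when $P=\emptyset$. So Lemma~\ref{extension} gives part (a).
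\end{proof}

\section{One soft constraint per parameter}\label{single}

We derive type III from type II. The first step merges many soft constraints into one.

\begin{lem}\label{merge}
Let $F$ be an integer linear combination of counts $|\theta|$, where each $\theta$ is quantifier-free and implies that two specified variables of $\theta$ are distinct. Then there is a quantifier-free formula $\varphi$ such that $|\varphi|-F$ depends only on $n$.
\end{lem}

\begin{proof}
Rename the two specified variables $x_1,x_2$ in every $\theta$. Replacing $-|\theta|$ by $|x_1\ne x_2\wedge\neg\theta|$ changes $F$ by a function of $n$. So we may assume that $F=|\theta_1|+\dots+|\theta_k|$, with repetitions allowed. By adding conjuncts $x_i=x_1$ with new variables $x_i$, we may also assume that all the formulas have the same variables $\bar x$. Put
\[
\varphi(\bar x,y_1,\dots,y_k)=\bigvee_{i=1}^k\Big(\theta_i(\bar x)\wedge y_i=x_2\wedge\bigwedge_{i'\ne i}y_{i'}=x_1\Big).
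\]
The disjuncts exclude each other because each implies $x_1\ne x_2$. The $i$th has $|\theta_i|$ solutions, so $|\varphi|=F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{simulation} for type III]
Take the energy $H=c_0+\sum c_i|\theta_i|$ for type II, and list its signature as $U_1,\dots,U_m$, where $m\ge2$. Let
\[
\mathrm{Mark}(z_1,\dots,z_m)=\bigwedge_{i\le k}R(z_i,z_k)\wedge\bigwedge_{i>k}\neg R(z_i,z_k).
\]
This formula implies that the $z_i$ are distinct. Call a $\tau$-structure a \emph{code} if the energy
\[
D=\big(|R(x,x)|-m\big)^2+\big(|\mathrm{Mark}|-1\big)^2+|\neg R(x,x)\wedge R(x,y)|+\sum_{S\in\tau\setminus\{R\}}|S|
\]
vanishes on it. In a code, the elements with loops form the unique tuple $\bar z$ of \emph{markers} that satisfies $\mathrm{Mark}$. Once $\bar z$ is chosen, the only free atoms are those of the form $R(z_i,v)$ with $v$ not a marker. Reading $R(z_i,v)$ as $U_i(v)$ gives a bijection between the codes with markers $\bar z$ and the $\{U_1,\dots,U_m\}$-structures on the other $n-m$ elements.

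For a quantifier-free $\theta(\bar x)$ over $U_1,\dots,U_m$, define $\theta^*(\bar x,\bar z)$ as follows. Replace each $U_i(x)$ by $R(z_i,x)$, and add the conjuncts $\mathrm{Mark}(\bar z)$ and $\neg R(x,x)$ for all $x$ in $\bar x$. In a code, $|\theta^*|$ equals $|\theta|$ in the coded structure. Let $a$ be the largest arity in $\tau$, and put
\[
F=|S_1(x)^*|-\sum_ic_i|\theta_i^*|-n^{m+4+a}\,|x_1\ne x_2|\,D.
\]
Lemma~\ref{merge} applies to $F$ and gives a formula $\varphi$. Let $\Phi_1=\{\varphi\}$, and let $\Phi_l=\{S_l(x)^*\}$ for $l\ge2$.

The counts of starred formulas are $O(n^{m+4})$, and there are $\exp(O(n^a))$ structures on $[n]$. A structure that is not a code has $D\ge1$, so the last term of $F$ shows that the random structure is a code with probability $1-o(1)$. Conditioned on this event and on the markers, the coded structure has exactly the type II distribution on $n-m$ elements.

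Every $\tau$-sentence about a code translates into a sentence about the coded structure: split each quantifier into a quantifier over the non-markers and $m$ cases for the markers. Theorem~\ref{simulation} therefore carries over. The new theories consist of the sentences whose translations lie in $T_0$ and $T_1$, respectively. The new sentence $\chi$ is $\exists x\,\exists\bar z\,P(x)^*$, and the new integers are $n_j+m$.
\end{proof}

\section{Convergence sets of sequences of functions}\label{sets}

It remains to prove the three lemmas that lead from simulation to the main results.

\begin{lem}\label{necessary}
Fix a signature, and suppose that $\PP_n^{\bar w}(\mcA)$ is continuous in $\bar w\in\Omega_d$ for all $n$ and $\mcA$. Then the phase diagram has the form $(C\cap G,C)$, with $C$ an $F_{\sigma\delta}$ set and $G$ a $G_\delta$ set. If these functions are uniformly computable, as they are for every scheme, then $C$ is $\Pi^0_3$ and $G$ can be taken $\Pi^0_2$.
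\end{lem}

\begin{proof}
Let $\psi$ range over sentences and $k,m$ over positive integers. By Cauchy's criterion,
\[
C=\bigcap_{\psi,k}\bigcup_m\big\{\bar w:|\PP_n^{\bar w}(\psi)-\PP_{n'}^{\bar w}(\psi)|\le1/k\text{ for all }n,n'\ge m\big\}.
\]
We have $Z=C\cap G$, where $G$ is the complement of
\[
\bigcup_{\psi,k,m}\big\{\bar w:1/k\le\PP_n^{\bar w}(\psi)\le1-1/k\text{ for all }n\ge m\big\}.
\]
The sets in braces are closed. In the computable case they are uniformly $\Pi^0_1$.
\end{proof}

\begin{lem}\label{hahn}
Let $C\subseteq\Omega_d$ be $F_{\sigma\delta}$ and let $G\subseteq\Omega_d$ be $G_\delta$. There are continuous functions $f_j:\Omega_d\to[0,1]$ such that $(f_j(\bar w))$ converges exactly when $\bar w\in C$, and converges to $0$ or $1$ exactly when $\bar w\in C\cap G$. If $C$ is $\Pi^0_3$ and $G$ is $\Pi^0_2$, then the sequence can be taken computable.
\end{lem}

\begin{proof}
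Write $C=\bigcap_{i\ge1}C_i$, where $C_i$ is the union over $m\ge1$ of the zero sets of functions $u_{i,m}:\Omega_d\to[0,1]$. By taking minima, we may assume that $u_{i,m+1}\le u_{i,m}$. Let $\phi:\RR\to[0,1]$ be the piecewise linear function that is $1$ on $[1/2,1]$, is $0$ outside $(1/4,2)$, and is linear on the two remaining intervals. List the functions
\[
2^{-i}\phi(2^ku_{i,m})\qquad(i,m\ge1,\ k\ge0)
\]
effectively as $g_1,g_2,\dots$, using each triple $(i,m,k)$ once.

If $\bar w\in C_i$, then $u_{i,m}(\bar w)=0$ for all large $m$. So only finitely many of the functions with first index $i$ are nonzero at $\bar w$. If $\bar w\notin C_i$, then for every $m$ some $k$ gives the value $2^{-i}$. Hence $g_j(\bar w)\to0$ if and only if $\bar w\in C$.

Write the complement of $G$ as the union of the zero sets of functions $v_m:\Omega_d\to[0,1]$, and put
\[
h_j=\sum_{m\ge1}2^{-m-1}\max(0,1-jv_m).
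\]
At every point $h_j$ converges to a number in $[0,1/2]$, and this number is $0$ exactly on $G$. Take $f_{2j-1}=h_j$ and $f_{2j}=h_j+g_j$. The construction preserves computability.
\end{proof}

\begin{lem}\label{univseq}
There is a computable sequence of functions $F_j:\Omega_{d+1}\to[0,1]$ with the following property. For every sequence of continuous functions $f_k:\Omega_d\to[0,1]$ there is $u>0$ such that, for all $\bar w$, the sequence $(F_j(\bar w,u))_j$ converges if and only if $(f_k(\bar w))_k$ does, and then the limits agree.
\end{lem}

\begin{proof}
We read digits of $u$ continuously, as in Schoenberg's space-filling curve. Let $\phi:\RR\to[0,1]$ be a computable function of period $1$ that is $0$ on $[0,1/6]$ and $1$ on $[1/2,2/3]$. If $u=1+\sum_{m\ge1}2\varepsilon_m4^{-m}$ with all $\varepsilon_m\in\{0,1\}$, then $\phi(4^{m-1}u)=\varepsilon_m$.

Let $g_1,g_2,\dots$ effectively list the rational polynomials in $d$ variables, truncated to take values in $[0,1]$. Let $\langle\cdot,\cdot\rangle$ be a computable pairing function on $\NN^+$, and put
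\[
F_j(\bar w,u)=\min\Big(1,\sum_{i\le j}\phi\big(4^{\langle i,j\rangle-1}u\big)g_i(\bar w)\Big).
\]
Given $(f_k)$, choose $i(k)$ with $|g_{i(k)}-f_k|\le1/k$ on $[1/k,k]^d$. Choose a nondecreasing surjection $j\mapsto k(j)$ of $\NN^+$ that grows so slowly that $i(k(j))\le j$ for all large $j$. Define $u$ by setting $\varepsilon_{\langle i,j\rangle}=1$ exactly when $i=i(k(j))$. Then $F_j(\bar w,u)-f_{k(j)}(\bar w)\to0$ for every $\bar w$, which proves the lemma.
\end{proof}

\section{Conclusions}

We have determined which divisions of the parameter space into a 0-1 law, a convergence law only, and nonconvergence can be produced by Markov logic networks. Neither quantifiers nor a fourth variable nor relations of arity above two produce any diagram that is unavailable without them. Even for fixed quantifier-free soft constraints in three variables, determining the case from the weight can be $\Pi^0_3$-complete. In this precise sense, the expectation of \cite{TK1} that MLNs have no simple general theory of convergence is correct.

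The constructions have their price. Types I and II use many relation symbols, and many soft constraints share one weight. We make no claim about what happens if these weights are perturbed separately. Type III has a fixed signature and no shared weights, but many variables. In all three types the domain sizes $n_j$ grow extremely fast.

The results also limit where the dividing lines sought in \cite{TK1} can lie. A class of MLNs for which the case is decidable cannot contain all networks of any one of our three types. We have not determined the diagrams of general two-variable schemes, of three-variable schemes over unary symbols, or of three-variable schemes over $\{P,R\}$.

\appendix

\section{Digraphs with penalised degree differences}\label{app}

We prove Proposition~\ref{flow}. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\RR^n$, and let $\EE_h$ denote expectation under $\PP_h$. Implied constants depend only on $\beta$. We have
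\begin{equation}\label{difference}
\delta_R=\sum_{x<y}R(x,y)(\mathbf e_x-\mathbf e_y)-\sum_{x<y}R(y,x)(\mathbf e_x-\mathbf e_y).
\end{equation}
For a uniformly random $R$, the two sums are independent and have the same distribution.

\begin{proof}[Proof of part (a)]
By \eqref{difference}, the characteristic function $\Psi(\theta)=\EE\,e^{i\langle\theta,\delta_R\rangle}$ for uniform $R$ is nonnegative. Let $\theta$ have independent centred normal coordinates of variance $2\beta$, so that $e^{-\beta\|x\|^2}=\EE_\theta\,e^{i\langle\theta,x\rangle}$. For every $g\in\RR^n$,
\[
J(g)=\EE_\theta\big[\Psi(\theta)e^{-i\langle\theta,g\rangle}\big]\le\EE_\theta\,\Psi(\theta)=J(0).
\]
Let $g(v)=h(v)-\Sigma h/n$. The coordinates of $\delta_R-g$ sum to zero, so $\|\delta_R-h\|^2=\|\delta_R-g\|^2+(\Sigma h)^2/n$. Thus $J(h)=J(g)\exp(-\beta(\Sigma h)^2/n)$.
\end{proof}

For $x\ne y$, a \emph{step from $x$ to $y$} either changes $R(x,y)$ from $0$ to $1$ or changes $R(y,x)$ from $1$ to $0$. In both cases it adds $\mathbf e_x-\mathbf e_y$ to $\delta_R$. A \emph{move from $u$ to $v$} consists of steps from $u$ to $x$, from $x$ to $y$ and from $y$ to $v$, where $u,x,y,v$ are distinct. It adds $\mathbf e_u-\mathbf e_v$ to $\delta_R$, and it leaves $R(u,v)$ and $R(v,u)$ unchanged. Undoing it is a move from $v$ to $u$. Let $M(u,v)\le8n^2$ be the number of moves from $u$ to $v$ that are available in $R$.

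\begin{lem}\label{moves}
Let $n$ be large, $\sqrt{\ln n}\le\rho\le\sqrt n$ and $\|h\|_\infty\le\rho$. With $\PP_h$-probability at least $1-e^{-n}$, all distinct $u,v$ satisfy
\[
M(u,v)=n^2\big(1+O(\rho/\sqrt n)\big).
\]
\end{lem}

\begin{proof}
Each sum in \eqref{difference} takes at most $n^n$ values. By the Cauchy--Schwarz inequality, a uniform $R$ has $\delta_R=0$ with probability at least $n^{-n}$. Hence
\begin{equation}\label{crude}
J(h)\ge n^{-n}e^{-\beta\rho^2n}\ge e^{-(\beta+1)\rho^2n}.
\end{equation}

Put $A(x,y)=R(x,y)-R(y,x)$, and put $A(X,Y)=\sum_{x\in X,\,y\in Y}A(x,y)$ for $X,Y\subseteq[n]$. For uniform $R$, grouping by unordered pairs writes $A(X,Y)$ as a sum of at most $n^2/2$ independent centred terms in $[-1,1]$. Let $K\ge2$ be a constant. By Hoeffding's inequality, the uniform probability that $|A(X,Y)|>K\rho n^{3/2}$ for some $X,Y$ is at most $2\cdot4^ne^{-K^2\rho^2n}$.

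Next, if $|\delta_R(v)|>K\rho\sqrt n$ for some $v$, then $e^{-\beta\|\delta_R-h\|^2}\le e^{-\beta K^2\rho^2n/4}$. Divide these two bounds by \eqref{crude} and choose $K=K(\beta)$ large. With $\PP_h$-probability at least $1-e^{-n}$ we then have
\begin{equation}\label{regular}
\max_{X,Y}|A(X,Y)|\le K\rho n^{3/2}\qquad\text{and}\qquad\|\delta_R\|_\infty\le K\rho\sqrt n.
\end{equation}

For $x\ne y$, the number of available steps from $x$ to $y$ is $c(x,y)=1-A(x,y)\in\{0,1,2\}$. Put also $c(x,x)=1$. Then
\begin{align*}
M(u,v)&=\sum_{x,y\in[n]}c(u,x)c(x,y)c(y,v)+O(n)\\
&=(n-\delta_R(u))(n+\delta_R(v))-\sum_{x,y\in[n]}c(u,x)A(x,y)c(y,v)+O(n).
\end{align*}
Each of $c(u,\cdot)$ and $c(\cdot,v)$ is a sum of two indicator functions. So the last sum consists of four terms of the form $A(X,Y)$, and \eqref{regular} gives the result.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\rho=n^{1/10}$. Suppose that $g$ and $g'=g+\mathbf e_u-\mathbf e_v$ both have maximum norm at most $\rho$. If a move from $u$ to $v$ turns $R$ into $R'$, then $\delta_R-g=\delta_{R'}-g'$. Summing over all pairs of a relation and an available move, we get
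\[
J(g)\,\EE_gM(u,v)=J(g')\,\EE_{g'}M(v,u).
\]
By Lemma~\ref{moves},
\begin{equation}\label{onestep}
|\ln J(g')-\ln J(g)|=O(\rho/\sqrt n).
\end{equation}

Choose $g\in\{-1,0,1\}^n$ with $\Sigma g=\Sigma h$ and with exactly $|\Sigma h|$ nonzero entries. Reversing all edges preserves $\PP_0$ and negates $\delta_R$, so $\EE_0\delta_R=0$. By Jensen's inequality,
\[
J(g)/J(0)=\EE_0\exp\big(2\beta\langle g,\delta_R\rangle-\beta\|g\|^2\big)\ge e^{-\beta|\Sigma h|}.
\]
Now pass from $g$ to $h$. At each turn, add $1$ to a coordinate that is below its target and subtract $1$ from a coordinate that is above its target. This takes at most $n(\rho+1)$ turns, and the maximum norm stays at most $\rho$. By \eqref{onestep}, the total change in $\ln J$ is $O(\rho^2\sqrt n)=O(n^{7/10})$.
\end{proof}

\begin{proof}[Proof of part (c)]
We may assume that $\rho(n)\ge\sqrt{\ln n}$. Let $E$ be an event that prescribes the truth values of $k<\sqrt n$ atoms. We use induction on $k$, so we may assume that $\PP_h(E)\ge3^{-k}$. Let $R(u,v)$ be another atom, and let $E_0$ and $E_1$ be the parts of $E$ on which it is false and true, respectively. If $u=v$, these have equal probability, since loops do not affect $\delta_R$.

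Suppose that $u\ne v$. Let $M'$ count the moves that change none of the $k$ prescribed atoms. Each atom is changed by $O(n)$ of the moves between $u$ and $v$, so $M'=M-O(n^{3/2})$ in both directions. Changing $R(u,v)$ from $0$ to $1$ and making a move from $v$ to $u$ leaves $\delta_R$ unchanged, and hence preserves the probability of the relation. This operation can be undone, so
\[
\EE_h\big[\mathbf 1_{E_0}M'(v,u)\big]=\EE_h\big[\mathbf 1_{E_1}M'(u,v)\big].
\]
By Lemma~\ref{moves},
\[
(1+o(1))\PP_h(E_0)=(1+o(1))\PP_h(E_1)+O(e^{-n}),
\]
uniformly in $h$, $E$, $u$ and $v$. Since $\PP_h(E)\ge3^{-\sqrt n}$, the last term is $o(\PP_h(E))$. Hence, for all $n$ beyond a bound that does not depend on $k$, both $E_0$ and $E_1$ have probability at least $\PP_h(E)/3$.
\end{proof}

\end{document}
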